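# Degraded Broadcast Channel with Side Information, Confidential Messages and a Deterministic or Randomness-Limited Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Vinck, Zhuang and Luo defined four capacity-equivocation regions for the physically degraded discrete memoryless broadcast channel with side information at the encoder. The side information is causal or noncausal, and noiseless feedback is present or absent. Their definitions have a deterministic encoder, but their codes randomize. We determine the two causal regions, as defined, for every such channel. We determine the two noncausal regions when the stronger receiver can recover the state from its output. The formulas extend to encoders with any given rate of private randomness.

We then show that without randomness the causal and noncausal models can be arbitrarily far apart, even when they have the same secrecy capacity under randomized encoding. For a $q$-ary memory with defects, $q\ge 32$, all four secrecy capacities equal one bit if the encoder may randomize. A deterministic noncausal encoder still attains one bit. The deterministic causal secrecy capacity, with or without feedback, lies between $(\log q)/q$ and $(\log q+10)/q$. Secrecy is measured by the equivocation rate throughout.

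## I. Introduction

The wiretap codes of Wyner [2] and of Csiszár and Körner [3] hide a message by mixing it with random bits drawn at the transmitter. Bloch and Kliewer [4] and Watanabe and Oohama [5] determined what remains possible when the rate of these bits is limited. In their models the channel has no state, and the source of randomness is separate from the channel.

Ahlswede and Cai [6] showed that noiseless feedback supplies a secret key, and they found the secrecy capacity of the physically degraded wiretap channel with such feedback. Bassi, Piantanida and Shamai [7] studied more general feedback signals. Both works allow the encoder to randomize freely.

Coding with side information goes back to Shannon [8] in the causal case, and to Kuznetsov and Tsybakov [9] and Gel'fand and Pinsker [10] in the noncausal case. Steinberg [11] treated the degraded broadcast channel, and Chen and Vinck [12] the wiretap channel. Chia and El Gamal [13] proved that causal and noncausal side information give the same secrecy capacity when the legitimate receiver knows the state and is less noisy than the wiretapper. Han and Sasaki [14], [15] gave inner and outer bounds for degraded channels whose state is known to the encoder alone. These works also place no limit on randomization.

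Dai, Vinck, Zhuang and Luo [1] combined a common message, a confidential message, side information and feedback. Their encoder is a function of the messages, the states and the fed-back outputs [1, Definition 1]. Their achievability proofs, however, generate the channel input through a random test channel. This leaves open what the encoder of their definition can achieve.

The question does not reduce to that of [4], [5]. The only randomness available to this encoder comes from the channel, and the wiretapper sees part of it. The same randomness is also the only material for a secret key, so the two uses might be expected to compete.

In this paper we give the encoder $\rho$ private random bits per channel use, so that $\rho=0$ is the model defined in [1]. Our subject is finite $\rho$; the case $\rho=\infty$ has the same proof and serves as a benchmark. For physically degraded channels with finite alphabets we prove the following.

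- Both causal regions have single-letter characterizations for every $\rho$ (Theorems 2 and 4). The two uses of the channel's randomness do not compete: one entropy count accounts for the whole effect of limiting $\rho$.
- Both noncausal regions have single-letter characterizations when receiver 1 can recover the state (Theorems 1 and 3).
- In all four models, randomness beyond an explicit rate is useless. If receiver 2's output is a function of the input and the state, the noncausal secrecy capacities need no randomness at all (Theorem 5).
- For $\rho=0$, the causal secrecy rates stated in [1, Theorems 3 and 7] can exceed the secrecy capacity by an unbounded factor. The equality of causal and noncausal capacities in [13] also fails by an unbounded factor (Theorem 6).

Several tools are borrowed. Describing the previous block's state, and the auxiliary variable made of past states and future outputs, come from Choudhuri, Kim and Mitra [16]; see also Le Treust [17]. The noncausal cloud centers and their converse follow [11]. Quantizing the state in order to hide it is close in spirit to state masking [18]. Our contribution is the entropy count and the proof that it can be met with equality. The resulting code uses no one-time pad, because the description index itself acts as the dummy message.

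Logarithms are to base 2, $h$ is the binary entropy function, and $a^+=\max(a,0)$. We write $Y^i=(Y_1,\dots,Y_i)$ and $Y_i^N=(Y_i,\dots,Y_N)$.

Sections II and III state the results without and with feedback. Section IV gives the example, and Section V concludes. The coding theorems are proved in the appendices.

## II. The Model without Feedback

### A. Noncausal Side Information

**Definition 1 (Channels).** All alphabets are finite. The states $V_i$ are i.i.d. with law $p_V$. Channel 1 is memoryless with law $Q_1(y|x,v)$, and channel 2 is memoryless with law $Q_2(z|y)$. Receiver 1 observes $Y^N$ and receiver 2 observes $Z^N$. The state is *recoverable* if there is a function $g$ such that $V=g(Y)$ almost surely, whatever the input.

**Definition 2 (Encoder).** The confidential message $S$ and the common message $T$ are uniform on $\mathcal S$ and $\mathcal T$. For $\rho\in[0,\infty]$, the encoder has a finite-valued private random variable $\Omega$ with $H(\Omega)\le N\rho$. The variables $S,T,\Omega,V^N$ are independent, and
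$$X_i=f_i(S,T,\Omega,V^N).$$
For $\rho=0$ the encoder is deterministic.

**Definition 3 (Achievable triple).** Receiver 1 estimates $(S,T)$ and receiver 2 estimates $T$. A triple $(R_0,R_1,R_e)$ is achievable if there is a sequence of codes whose two error probabilities vanish and for which
$$\tfrac1N\log|\mathcal T|\to R_0,\qquad \tfrac1N\log|\mathcal S|\to R_1,\qquad \liminf\tfrac1N H(S|Z^N)\ge R_e.$$
The achievable triples form a closed set $\mathcal R^{(n)}_\rho$. The secrecy capacity $C_s^{(n)}(\rho)$ is the largest $R$ with $(0,R,R)\in\mathcal R^{(n)}_\rho$.

Throughout the paper, *triples are understood to satisfy $R_0\ge0$ and $0\le R_e\le R_1$.* Theorems 1–4 are proved together in Appendices A–C.

**Theorem 1.** *If the state is recoverable, then $\mathcal R^{(n)}_\rho$ is the set of triples satisfying*
$$
\begin{aligned}
R_0&\le I(U;Z)-I(U;V),\\
R_1&\le I(X;Y|U,V),\\
R_e&\le I(X,V;Y|U,Z),\\
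R_e&\le R_1+\rho+H(V|U)-I(X,V;Z|U)
\end{aligned}
$$
*for some law $p_V(v)p(u,x|v)Q_1(y|x,v)Q_2(z|y)$.*

**Remark 1.**

- Here and in Theorems 2–4 it suffices to take $|\mathcal U|\le|\mathcal V|+|\mathcal Z|+2$.
- The last inequality is the entropy count. Beyond the cloud center, receiver 2 absorbs $I(X,V;Z|U)$ bits per letter. They must come from the state, from the private randomness, or from the leaked part $R_1-R_e$ of the message.
- For constant $V$ and $R_e=R_1$, the count becomes the constraint $I(X;Z|U)\le\rho$ known from [4], [5].

### B. Causal Side Information

Now $X_i=f_i(S,T,\Omega,V^i)$. The region and the secrecy capacity are denoted by $\mathcal R^{(c)}_\rho$ and $C_s^{(c)}(\rho)$. From here on, $K$ is a random Shannon strategy, that is, a random map from $\mathcal V$ to $\mathcal X$, and $X=K(V)$.

**Theorem 2.** *For every channel of Definition 1, $\mathcal R^{(c)}_\rho$ is the set of triples satisfying*
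$$
\begin{aligned}
R_0&\le I(U;Z),\\
R_1&\le I(K,W;Y|U)-I(W;V|U,K),\\
R_e&\le I(K,W;Y|U,Z),\\
R_e&\le R_1+\rho+H(V)-I(X,V;Z|U)
\end{aligned}
$$
*for some law $p(u,k)p_V(v)p(w|u,k,v)Q_1(y|k(v),v)Q_2(z|y)$.*

**Remark 2.**

- It suffices to take $|\mathcal W|\le|\mathcal V|+1$.
- Taking $W$ constant and deleting the last inequality gives the inequalities of [1, Theorem 3].
- The variable $W$ is a description of the state for receiver 1. It does not occur in the last inequality. The whole entropy $H(V)$ is credited as randomness, however much of it is shared with receiver 1.
- Lemma 2 and the proof of Lemma 1 in Appendix A, applied with $\rho=0$ and $R_e=R_1$, give
$$C_s^{(c)}(0)=\max\{I(K,W;Y|U,Z):\ I(K,W;Z|U)=I(W;V|U,K)\}.$$
An optimal deterministic encoder thus describes the state at exactly the rate that receiver 2 can absorb.

## III. The Model with Feedback

### A. Noncausal Side Information

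Here $X_i=f_i(S,T,\Omega,V^N,Y^{i-1})$, and we write $\mathcal R^{(nf)}_\rho$ and $C_s^{(nf)}(\rho)$.

**Theorem 3.** *If the state is recoverable, then $\mathcal R^{(nf)}_\rho$ is the set of triples satisfying*
$$
\begin{aligned}
R_0&\le I(U;Z)-I(U;V),\\
R_1&\le I(X;Y|U,V),\\
R_e&\le H(Y|U,Z),\\
R_e&\le R_1+\rho+H(V|U)+H(Y|X,V)-I(Y;Z|U)
\end{aligned}
$$
*for some law $p_V(v)p(u,x|v)Q_1(y|x,v)Q_2(z|y)$.*

### B. Causal Side Information

Here $X_i=f_i(S,T,\Omega,V^i,Y^{i-1})$, and we write $\mathcal R^{(cf)}_\rho$ and $C_s^{(cf)}(\rho)$.

**Theorem 4.** *For every channel of Definition 1, $\mathcal R^{(cf)}_\rho$ is the set of triples satisfying*
$$
\begin{aligned}
R_0&\le I(U;Z),\\
R_1&\le I(K;Y|U),\\
R_e&\le H(Y|U,Z),\\
R_e&\le R_1+\rho+H(V)+H(Y|X,V)-I(Y;Z|U)
\end{aligned}
$$
*for some law $p(u,k)p_V(v)Q_1(y|k(v),v)Q_2(z|y)$.*

**Remark 3.**

- Feedback adds the noise entropy $H(Y|X,V)$ of channel 1 to the encoder's supply of randomness.
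- If the state is recoverable, the two causal regions are those of Theorems 1 and 3 with $U$ independent of $V$. This is shown in Appendix A-D.
- The conditioning on $U$ in $H(Y|U,Z)$ is absent from [1, Theorems 5 and 7], and it is needed for every $\rho$. To see this, let $V$ be constant, let $Y=X$ be binary, and let channel 2 erase with probability $1/2$. Uniform $X$ with $H(X|U)=1/2$ puts $(1/4,1/2,1/2)$ in the regions stated in [1]. Theorems 3 and 4 give $R_0+R_e\le\frac12I(U;X)+\frac12H(X|U)\le\frac12$.

### C. When Randomness Is Not Needed

The next theorem does not assume a recoverable state. Put
$$
\rho^*=\begin{cases}\max_{p(x|v)} I(X,V;Z)-H(V)&\text{without feedback},\\[2pt] \max_{p(x|v)}[I(Y;Z)-H(Y|X,V)]-H(V)&\text{with feedback}.\end{cases}
$$

**Theorem 5.**

*(a) In each of the four models, $\mathcal R_\rho=\mathcal R_\infty$ whenever $\rho\ge(\rho^*)^+$.*

*(b) If $Z$ is a function of $(X,V)$, then $C_s^{(n)}(0)=C_s^{(n)}(\infty)$ and $C_s^{(nf)}(0)=C_s^{(nf)}(\infty)$.*

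The proof is in Appendix D.

**Remark 4.**

- The binary example of [1, Section IV] has $H(V)=1$ and binary $Z$. Hence $\rho^*\le0$, and a deterministic encoder loses nothing there.
- The next section gives a channel on which the threshold in (a) is exact for the causal models. It also shows that (b) has no causal counterpart.

## IV. An Example: A Memory with Defects

Each cell of a memory holds a symbol from $\{1,\dots,q\}$. With probability $1/2$ the cell is good, which we write as $V=0$. Otherwise it is stuck at a uniformly distributed value $V\in\{1,\dots,q\}$. Receiver 2 reads the cell, and receiver 1 also learns whether it is good:
$$
Z=\begin{cases}X,&V=0,\\ V,&V\ne0,\end{cases}\qquad F=\mathbf 1\{V=0\},\qquad Y=(Z,F).
$$
The state is recoverable. Since $Y$ is a function of $(X,V)$, feedback tells the encoder nothing new.

**Theorem 6.** *For this channel with $q\ge32$, the following hold.*

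*(a) $C_s^{(n)}(\rho)=C_s^{(nf)}(\rho)=1$ for every $\rho\ge0$.*

*(b) $C_s^{(c)}(\rho)=C_s^{(cf)}(\rho)$, and this value equals 1 if and only if $\rho\ge\frac12\log q-1$.*

*(c) For deterministic encoders,*
$$\frac{\log q}{q}\le C_s^{(c)}(0)=C_s^{(cf)}(0)\le\frac{\log q+10}{q}.$$

*Proof.* Put
$$A=I(X;Y|U,V)=\tfrac12H(X|U,V=0),\qquad E=H(Y|U,Z)=H(F|U,Z).$$
Expanding $H(Y|U)$ in two ways gives $H(Z|U)-H(V|U)=A-E$. By Theorems 1 and 3 and Remark 3, each secrecy capacity equals
$$\max\{\min(A,E):\ A-E\le\rho\}.\tag{1}$$
The maximum is subject to $I(U;V)\le I(U;Z)$ in the noncausal models, and to independence of $U$ and $V$ in the causal models. In all cases $E\le1$.

(a) Let $U$ be a uniformly chosen four-element subset of $\{1,\dots,q\}$, independent of $F$. Given $U$, let $X$ be uniform on $U$ in a good cell, and let $V$ be uniform on $U$ in a stuck cell. Then $V$ has the required law and $A=E=1$. Moreover, $I(U;V)=\frac12\log(q/4)\le\log(q/4)=I(U;Z)$.

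(b) Let $U$ be independent of $V$. Then $E=1$ holds exactly when the input to a good cell is uniform on $\{1,\dots,q\}$ for every value of $U$. In that case $A=\frac12\log q$, and the claim follows from (1).

(c) Fix $u$, and put $t_x=q\Pr\{X=x\mid U=u,V=0\}$, so that $\sum_xt_x=q$. The values of $A$ and $E$ given $U=u$ are
$$A_u=\frac1{2q}\sum_xt_x\log\frac q{t_x},\qquad E_u=\frac1{2q}\sum_x\varphi(t_x),$$
where
$$\varphi(t)=(1+t)\,h\!\left(\frac1{1+t}\right)=\log(1+t)+t\log\left(1+\frac1t\right).$$

For the lower bound, take $U$ constant, $t_1=q-1$, and $t_x=1/(q-1)$ for $x\ne1$. Then
$$2(E-A)=\frac1q\sum_x(1+t_x)\log(1+t_x)-\log q\ge0,$$
because the term $x=1$ alone equals $q\log q$. This law is therefore feasible in (1), and it achieves
$$A=\frac1{2q}\Big[2\log q+(q-2)\log\frac q{q-1}\Big]\ge\frac{\log q}q.$$

For the upper bound, the constraint $A\le E$ gives $\min(A,E)\le2E-A$. We have
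$$2E_u-A_u=\frac1q\sum_x\psi(t_x),\qquad \psi(t)=\varphi(t)-\frac t2\log\frac qt.$$
We bound $\psi$ on three ranges.

- If $t\le1$, then $\varphi(t)\le t\log(2e/t)$. Hence $\psi(t)\le\frac t2\log\frac{4e^2}{qt}\le\frac{2e\log e}{q}<\frac8q$.
- If $1\le t\le q/2$, then $h(p)\le2\sqrt{p(1-p)}$ gives $\varphi(t)\le2\sqrt t$. The function $\sqrt t\log(q/t)$ is unimodal, and for $q\ge32$ it is at least 4 at both endpoints. Hence $\psi(t)\le0$.
- At most one $x$ has $t_x>q/2$. For it, $\psi(t_x)\le\varphi(q)\le\log q+2$.

Thus $\sum_x\psi(t_x)\le\log q+10$. Averaging over $u$ completes the proof. ∎

For this channel, [1, Theorem 7] states the secrecy capacity 1. With a uniform input, [1, Theorem 3] states the achievable secrecy rate $1-\varphi(q)/(2q)$. Both exceed what a deterministic causal encoder can achieve by a factor asymptotic to $q/\log q$. This happens although the state entropy $1+\frac12\log q$ is far larger than the message rate.

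## V. Conclusion

For every rate of private randomness, including zero, we have determined both causal capacity-equivocation regions of the physically degraded model of [1]. We have done the same for both noncausal regions when the state is recoverable. On the memory with defects, knowing the states in advance replaces exactly $\frac12\log q-1$ random bits per letter, and a deterministic causal encoder loses almost all of the secrecy rate. For an unrecoverable state we have not determined the noncausal regions; in that case we obtain only the inner bound of Lemma 1 and Theorem 5.

## Appendix A. Direct Parts of Theorems 1–4

Let $O$ denote what the encoder observes of one channel use. Thus $O=V$ without feedback and $O=(V,Y)$ with feedback. Put $\Theta=(S,T,\Omega)$. Every code in each of the four models satisfies
$$H(O^N,Z^N|\Theta)=N\,[H(V)+H(O,Z|X,V)],\tag{2}$$
where $(X,V)$ has the time-averaged law of $(X_i,V_i)$. To see this, reveal $V^N$ first and then the pairs $(O_i,Z_i)$ in order. At each step $X_i$ is already determined, and the channels are memoryless.

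### A. A Common Inner Bound

Call a law *admissible* if it has the form
$$p_V(v)\,p(u|v)\,p(k|u)\,Q_1(y|k(v),v)\,Q_2(z|y)\,p(w|u,k,o).$$
For such a law put
$$\alpha=I(K,W;Y|U),\qquad\beta=I(K,W;Z|U),\qquad\gamma=I(W;O|U,K),$$
$$D=H(Z|U)-H(O,Z|U,K)=H(Z|U)-H(V|U)-H(O,Z|X,V).\tag{3}$$
In each of Theorems 1–4, the last inequality reads $R_e\le R_1+\rho-D$.

The Markov chains $W\to(U,K,O)\to(Y,Z)$ and $(U,K,W)\to Y\to Z$ give
$$\alpha-\gamma\le I(K;Y|U),\qquad \alpha-\beta=I(K,W;Y|U,Z)\le I(X,O;Y|U,Z).\tag{4}$$
Two choices of $W$ are extreme:

- For constant $W$, the first inequality in (4) is an equality, and $\beta-\gamma=I(K;Z|U)\ge0$.
- For $W=O$, the second inequality in (4) is an equality, and $\beta-\gamma=D$.

**Lemma 1.** *For any admissible law, every triple with*
$$R_0\le I(U;Z)-I(U;V),\quad R_1\le\alpha-\gamma,\quad R_e\le\alpha-\beta,\quad R_e\le R_1+\rho-D$$
*is achievable with noncausal side information. If $U$ and $V$ are independent, it is achievable with causal side information.*

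We deduce Lemma 1 from the following statement, in which $r$ is the rate of randomness actually used.

**Lemma 2.** *For any admissible law and any $r\in[0,\rho]$, the conclusions of Lemma 1 hold for every triple with*
$$R_0\le I(U;Z)-I(U;V),\qquad R_1+r+\gamma\le\alpha,\qquad 0\le\beta-\gamma-r\le R_1-R_e.$$

*Proof of Lemma 1.* Put $\ell=R_1-R_e$ and $d=\beta-\gamma$. The hypotheses say that $D\le\rho+\ell$ and
$$R_1\le\min\{\alpha-\gamma,\ \alpha-\beta+\ell\}.\tag{5}$$
If $0\le d\le\rho+\ell$, take $r=(d-\ell)^+$. Then $\alpha-\gamma-r$ equals the right side of (5), and Lemma 2 applies.

Otherwise we change $W$, which leaves $D$ unchanged. Two descriptions can be mixed by tossing an independent coin, using the description it selects, and including the coin in $W$. This changes only the single-letter law. The quantities $\alpha,\beta,\gamma$ are affine in the bias of the coin.

If $d<0$, mix $W$ with the constant description until $d=0$. By (4), $\alpha-\gamma$ does not decrease. At the end $\alpha-\beta=\alpha-\gamma$, so (5) still holds.

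If $d>\rho+\ell$, mix $W$ with the description $O$ until $d=\rho+\ell$. This is possible because $D\le\rho+\ell$. By (4), $\alpha-\beta$ does not decrease. At the end $\alpha-\gamma=\alpha-\beta+d\ge\alpha-\beta+\ell$, so (5) still holds.

In both cases we are back in the first situation. ∎

### B. Code Construction for Lemma 2

We use the covering, conditional typicality and joint typicality lemmas of [19, Chapters 2 and 3]. Fix $\delta>0$, with $\delta<I(U;V)$ if $I(U;V)>0$. Choose the usual nested typicality parameters so small that each exponent and entropy estimate below is in error by less than $\delta$. Put
$$R_0'=(R_0-3\delta)^+,\qquad R_J=\gamma+\delta,\qquad R_L=\begin{cases}I(U;V)+\delta,&I(U;V)>0,\\0,&I(U;V)=0.\end{cases}$$
An index of rate $R$ takes $\lfloor2^{nR}\rfloor$ values. The main part of the code has $B$ blocks of length $n$, and $N=nB$. Block $b$ carries independent uniform indices $T_b,S_b,\Omega_b$ of rates $R_0',R_1,r$.

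**Codebook.** Let $l$ be an index of rate $R_L$, let $j,j'$ be indices of rate $R_J$, and write $m=(s,\omega,j')$. Independently for each block, draw the following.

- Cloud centers $u^n(t,l)$, i.i.d. according to $p(u)$.
- For each center, words $k^n(t,l,m)$, letter by letter according to $p(k|u)$.
- For each such word, descriptions $w^n(t,l,m,j)$, letter by letter according to $p(w|u,k)$.
- An independent uniform label of $\lceil3n\delta\rceil$ bits for each pair $(t,l)$ and for each $m$.

Denote the whole collection by $\mathcal C$. It is public and will be fixed at the end. The labels serve only to allow equality in the rate conditions.

**Encoding.** Put $J_0=1$. In block $b$ the encoder takes three steps.

1. It takes the least $L_b$ for which $u^n(T_b,L_b)$ is jointly typical with the block's states. If $R_L=0$, it sets $L_b=1$ without looking at them.
2. It sets $M_b=(S_b,\Omega_b,J_{b-1})$ and sends $X_i=k_i(V_i)$, where $k^n=k^n(T_b,L_b,M_b)$.
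3. After the block, it takes the least $J_b$ for which $w^n(T_b,L_b,M_b,J_b)$ is jointly typical with $(u^n,k^n,o^n)$.

A failed search returns the index 1. Given $\mathcal C$, the encoder uses no randomness other than the $\Omega_b$. It is causal when $R_L=0$.

**Tail.** Let $G$ consist of $J_B$ and the labels of all the $(T_b,L_b)$ and $M_b$. It has $O(n+N\delta)$ bits, with a constant that does not depend on $B$ or on small $\delta$.

Suppose $R_1>0$. Then $I(K;Y|U)>0$ by (4), so $Q_1(\cdot|x,v)$ depends on $x$ for some $v$ with $p_V(v)>0$. Two suitable strategies that differ only at this $v$ give different output laws. Channel 1 therefore has positive capacity with causal side information. We send $G$ to receiver 1 by a deterministic code in $O(n+N\delta)$ further channel uses.

**Decoding.** If $R_0'>0$, receiver 2 looks in each block for the unique cloud center typical with its output.

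Receiver 1 first decodes $G$. In each block it looks for the unique center that has the right label and is typical with its output. It then works backward from $b=B$. Knowing $J_b$, it looks for the unique $m$ with the right label such that
$$\big(u^n(T_b,L_b),\ k^n(T_b,L_b,m),\ w^n(T_b,L_b,m,J_b),\ y^n\big)$$
is typical. This gives $S_b$, $\Omega_b$ and $J_{b-1}$.

If $R_1=0$, there is no tail, receiver 1 decodes as receiver 2 does, and there is no equivocation to bound.

For the analysis we introduce a *virtual decoder*. It is given $S$, $G$ and $Z^N$. It follows the rule of receiver 1 with $z^n$ in place of $y^n$, and considers only those $m$ that contain the true $S_b$.

### C. Proof of Achievability

Keep $B$ and $\delta$ fixed, let $n\to\infty$, and average over $\mathcal C$.

**Typicality.** The true sequences $(u^n,k^n,v^n,w^n,y^n,z^n)$ of each block are jointly typical with probability tending to one. Without feedback, adjoin the variables in the order $(U,V),K,W,(Y,Z)$. With feedback, use the order $(U,V),K,Y,W,Z$. The searches for $L_b$ and $J_b$ succeed by the covering lemma. Every other step follows from the conditional typicality lemma.

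**Cloud centers.** Condition on a successful choice of the true center and on the block's states and outputs. Any other center either has its original law, or has that law conditioned on being atypical with the states. The second case occurs only when $I(U;V)>\delta$, and the conditioning event then has probability at least $1/2$ for large $n$.

Since $I(U;Y)\ge I(U;Z)$, a wrong center is typical with a given receiver's output with probability at most $2\cdot2^{-n(I(U;Z)-\delta)}$. If $R_0'>0$, there are at most $2^{n(I(U;Z)-2\delta)}$ centers, so decoding succeeds without labels. In every case there are at most $2^{n(I(U;Z)+\delta)}$ centers, so it succeeds with labels.

**Backward decoding.** Suppose the true center and $J_b$ are known. Given the center, the words belonging to an index $m\ne M_b$ are independent of $J_b$ and of the block's outputs. Such an $m$ therefore passes the test of receiver 1 with probability at most $2^{-n(\alpha-\delta)}2^{-3n\delta}$. There are at most $2^{n(R_1+r+R_J)}\le2^{n(\alpha+\delta)}$ candidates, so receiver 1 succeeds.

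For the virtual decoder, the corresponding probability is at most $2^{-n(\beta-\delta)}2^{-3n\delta}$, and there are at most $2^{n(r+R_J)}\le2^{n(\beta+\delta)}$ candidates. It too succeeds, and it recovers $\Omega$ and the chosen words $U^N,K^N,W^N$.

**Equivocation.** By the chain rule,
$$I(S;Z^N|T,\mathcal C)=H(Z^N|T,\mathcal C)-H(\Omega,O^N,Z^N|S,T,\mathcal C)+H(\Omega,O^N|S,T,Z^N,\mathcal C).$$
By typicality, the time-averaged law of the letters is close to the chosen admissible law. With $\eta=O(\delta+1/B)+o(1)$, we obtain
$$
\begin{aligned}
\tfrac1NH(Z^N|T,\mathcal C)&\le I(U;V)+H(Z|U)+\eta,\\
\tfrac1NH(\Omega,O^N,Z^N|S,T,\mathcal C)&\ge r+I(U;V)+H(O,Z|U,K)-\eta,\\
\tfrac1NH(\Omega,O^N|S,T,Z^N,\mathcal C)&\le H(O|U,K,W,Z)+\eta.
\end{aligned}
$$
The first line follows from $H(Z^N|T,\mathcal C)\le NR_L+\sum_iH(Z_i|U_i)$. The second follows from (2) and (3). For the third, reveal $G$, apply Fano's inequality to the virtual decoder, and bound what remains by $\sum_iH(O_i|U_i,K_i,W_i,Z_i)$.

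Since $I(W;O,Z|U,K)=\gamma$,
$$H(O,Z|U,K)=\gamma+H(Z|U,K,W)+H(O|U,K,W,Z).$$
The three estimates therefore combine to
$$\tfrac1NI(S;Z^N|T,\mathcal C)\le\beta-\gamma-r+3\eta\le R_1-R_e+3\eta.$$
The tail adds at most its length times $\log|\mathcal Z|$ to the leakage, which is $N\cdot O(\delta+1/B)$.

By Markov's inequality, a set of codebooks of probability $1-o(1)$ has vanishing error probabilities. Leakage is nonnegative, so one codebook in this set has leakage at most $1+o(1)$ times the average. Fix that codebook. The equivocation is at least $H(S)$ minus the leakage conditioned on $T$. Letting $n\to\infty$, then $B\to\infty$, then $\delta\to0$ proves Lemma 2. ∎

### D. Choice of the Auxiliary Variables

The direct part of Theorem 2 is Lemma 1 with $O=V$ and $U$ independent of $V$. For Theorem 4, take $O=(V,Y)$ and $W=Y$. Then $\alpha-\gamma=I(K;Y|U)$ and $\alpha-\beta=H(Y|U,Z)$.

For Theorems 1 and 3, any $p(x|u,v)$ is realized by a strategy with $K\to U\to V$: given $u$, draw $K(v)$ from $p(\cdot|u,v)$ independently for each $v$. Take $W=O$. For a recoverable state, $O$ is a function of $Y$, and so
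$$\alpha-\gamma=I(K;Y|U)=I(X;Y|U,V),\qquad\alpha-\beta=I(X,O;Y|U,Z).$$
These are the required bounds. Both inequalities in (4) are now equalities, so no other $W$ does better. Together with Theorems 2 and 4, this also proves the second item of Remark 3.

## Appendix B. Converse Parts of Theorems 1–4

Consider a sequence of codes achieving $(R_0,R_1,R_e)$. Fano's inequality gives, up to terms $o(N)$,
$$
\begin{aligned}
NR_0&\le H(Z^N)-H(Z^N|T),\\
NR_1&\le H(Y^N|T)-H(Y^N|\Theta),\\
NR_e&\le H(Y^N|T,Z^N)-H(Y^N|\Theta,Z^N),\\
NR_e&\le NR_1+N\rho+H(O^N,Z^N|\Theta)-H(Z^N|T).
\end{aligned}\tag{6}
$$
The last two lines start from $H(S|Z^N)\le H(S|T,Z^N)+o(N)$. The third then uses $H(S|T,Z^N)\le I(\Theta;Y^N|T,Z^N)+o(N)$. The fourth uses
$$H(S|T,Z^N)=H(S)+H(Z^N|S,T)-H(Z^N|T)$$
and $H(Z^N|S,T)\le H(\Omega)+H(O^N,Z^N|\Theta)$.

In all four models, given $(\Theta,V^N,Y^N)$, the $Z_i$ are independent with laws $Q_2(\cdot|Y_i)$. We refer to this as degradedness.

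Let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put $U=(U_\tau,\tau)$, with $U_i$ defined below, and let every other single letter be its value at time $\tau$. It suffices to obtain the inequalities of each theorem up to $o(1)$. Appendix C bounds the auxiliary alphabets, so one can then pass to a convergent subsequence of laws.

### A. Causal Side Information

Let $U_i=(T,Y^{i-1})$. Let $K_i$ be the map from $V_i$ to $X_i$ determined by $(\Theta,O^{i-1})$. By causality, $(U_i,K_i)$ is independent of $V_i$. The chain rule gives
$$H(Y^N|T)=NH(Y|U),\qquad H(Y^N|T,Z^N)\le NH(Y|U,Z).\tag{7}$$
By degradedness,
$$H(Z^N|T)\ge\sum_iH(Z_i|T,Y^{i-1},Z^{i-1})=NH(Z|U).$$
With (2) and (3), the first and fourth lines of (6) now give $R_0\le I(U;Z)$ and $R_e\le R_1+\rho-D$.

*With feedback,* we have
$$H(Y^N|\Theta)\ge\sum_iH(Y_i|\Theta,V^{i-1},Y^{i-1})=NH(Y|U,K).$$
Substitute this, (7) and $H(Y^N|\Theta,Z^N)\ge0$ into (6). This completes the converse of Theorem 4.

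*Without feedback,* put $W_i=(\Theta,V^{i-1},Y_{i+1}^N)$. Given $(\Theta,V^N)$ and all $Y_j$ with $j\ne i$, the output $Y_i$ has law $Q_1(\cdot|X_i,V_i)$. The single letters therefore factor as Theorem 2 requires.

The Csiszár sum identity [19, Chapter 2] gives
$$
\begin{aligned}
H(Y^N|\Theta)&=\sum_i\big[H(Y_i|W_i)+I(Y_i;V^{i-1}|\Theta,Y_{i+1}^N)\big]\\
&=\sum_i\big[H(Y_i|W_i)+I(V_i;Y_{i+1}^N|\Theta,V^{i-1})\big]\\
&=\sum_i\big[H(Y_i|W_i)+I(V_i;W_i)\big]\\
&=N\big[H(Y|U,K,W)+I(W;V|U,K)\big].
\end{aligned}
$$
The last step uses the Markov chain $(U_i,K_i)\to W_i\to(V_i,Y_i)$. This chain holds because $W_i$ determines $T$ and $K_i$, and because $Y^{i-1}$ is independent of $(V_i^N,Y_i^N)$ given $(\Theta,V^{i-1})$.

Finally, by conditioning and degradedness,
$$H(Y^N|\Theta,Z^N)\ge\sum_iH(Y_i|W_i,Y^{i-1},Z^N)=NH(Y|U,K,W,Z).$$
Substituting these two relations and (7) into (6) completes the converse of Theorem 2.

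### B. Noncausal Side Information

Let $U_i=(T,Z^{i-1},V_{i+1}^N)$. With or without feedback, $U\to(X,V)\to Y\to Z$ is a Markov chain. The Csiszár sum identity gives
$$
\begin{aligned}
H(Z^N|T)&=\sum_i\big[H(Z_i|U_i)+I(Z_i;V_{i+1}^N|T,Z^{i-1})\big]\\
&=\sum_i\big[H(Z_i|U_i)+I(V_i;Z^{i-1}|T,V_{i+1}^N)\big]\\
&=N[H(Z|U)+I(U;V)].
\end{aligned}\tag{8}
$$
With (2) and (3), the first and fourth lines of (6) give $R_0\le I(U;Z)-I(U;V)$ and $R_e\le R_1+\rho-D$.

Now use recoverability. Since $Y^N$ determines $V^N$, degradedness gives
$$H(Y^N|T)=NH(V)+\sum_iH(Y_i|T,V^N,Y^{i-1},Z^{i-1})\le N[H(V)+H(Y|U,V)].\tag{9}$$
Likewise $H(Y^N|\Theta)=N[H(V)+H(Y|X,V)]$. The second line of (6) thus gives $R_1\le I(X;Y|U,V)$.

The right side of (9) equals $N[H(Y|U)+I(U;V)]$. Subtracting (8), we obtain
$$H(Y^N|T,Z^N)=H(Y^N|T)+NH(Z|Y)-H(Z^N|T)\le NH(Y|U,Z).$$
Also, for any channel,
$$H(Y^N|\Theta,Z^N)\ge NH(Y|X,O,Z).\tag{10}$$
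With feedback the right side of (10) is zero. Without feedback, (10) follows by conditioning on $V^N$ and using memorylessness. The third line of (6) now gives $R_e\le I(X,O;Y|U,Z)$. This completes the converses of Theorems 1 and 3. ∎

## Appendix C. Size Constraints

We use the support lemma [19, Appendix C].

In Theorem 2, first reduce $W$ separately for each $(u,k)$. It suffices to preserve the law of $V$ and the values of $H(V|W)-H(Y|W)$ and $H(Y|W,Z)$ given $(u,k)$. These are $|\mathcal V|+1$ averages.

Next reduce $U$, in any of the four theorems, keeping the conditional law of the other variables for each retained value of $U$. It suffices to preserve the law of $V$, the law of $Z$, the value of $H(V|U)-H(Z|U)$, the right sides of the second and third inequalities, and $D$. These are $|\mathcal V|+|\mathcal Z|+2$ averages over $U$. In the causal case every retained conditional law has state marginal $p_V$, so $U$ remains independent of $V$. ∎

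## Appendix D. Proof of Theorem 5

For a law of $(X,V)$, let
$$D_0=H(Z)-H(V)-H(O,Z|X,V).$$
Its maximum over $p(x|v)$ is $\rho^*$.

(a) In the causal models $D\le D_0\le\rho$. The last inequality of Theorems 2 and 4 then follows from $R_e\le R_1$.

In the noncausal models, take a length-$N$ code from a sequence that achieves a triple in $\mathcal R_\infty$. Regard one run of this code as one use of a new channel with input $\theta=(s,t,\omega)$, state $V^N$ and outputs $Y^N,Z^N$. This is again a channel of Definition 1. A code for it yields a noncausal code for the original channel, and it uses feedback only if the original model has feedback.

Apply Lemma 1 to the new channel, with randomness rate $N\rho$. Take $U=T$, let $K$ be the constant strategy with value $\Theta$, and let $W$ be constant. By (6), the first three bounds of the lemma are at least $NR_0$, $NR_1$ and $NR_e$, up to $o(N)$. By (2),
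$$D=H(Z^N|T)-H(O^N,Z^N|\Theta)\le ND_0,\tag{11}$$
where $D_0$ is evaluated at the code's time-averaged law. Since $D_0\le\rho$, the fourth bound is inactive. Dividing by $N$ and letting $N\to\infty$ proves (a).

(b) Take a length-$N$ code from a sequence that achieves $(0,R,R)$ with unlimited randomness, and consider its time-averaged law. If $D_0\le0$, then (11) and the argument of (a) give the secrecy rate $R-o(1)$ with $\rho=0$.

Suppose instead that $D_0>0$. By (6) and (10),
$$R\le I(X,O;Y|Z)+o(1).$$
Let $U$ equal $Z$ with probability $\lambda$ and an erasure symbol otherwise, the choice being independent of everything else. Since $Z$ is a function of $(X,V)$, the chain $U\to(X,V)\to Y\to Z$ holds. Also $I(U;V)\le I(U;Z)$.

Represent $p(x|u,v)$ by a strategy as in Appendix A-D, and take $W=O$. For every $\lambda$,
$$\alpha-\beta=I(X,O;Y|U,Z)=I(X,O;Y|Z),\qquad\beta-\gamma=D.$$
By (3), $D$ is affine in $\lambda$. It equals $D_0>0$ at $\lambda=0$ and is nonpositive at $\lambda=1$. Choose $\lambda$ so that $D=0$. Then $\alpha-\gamma=\alpha-\beta$, and Lemma 1 gives the secrecy rate $I(X,O;Y|Z)\ge R-o(1)$ with $\rho=0$. Letting $N\to\infty$ proves (b). ∎

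## References

[1] B. Dai, A. J. Han Vinck, Z. Zhuang and Y. Luo, "Degraded broadcast channel with side information, confidential messages and with or without noiseless feedback," arXiv:1201.2859, 2012.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] M. R. Bloch and J. Kliewer, "On secure communication with constrained randomization," in *Proc. IEEE ISIT*, 2012.

[5] S. Watanabe and Y. Oohama, "The optimal use of rate-limited randomness in broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

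[7] G. Bassi, P. Piantanida and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," arXiv:1507.07091.

[8] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[9] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, 1974.

[10] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[11] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] Y. Chen and A. J. Han Vinck, "Wiretap channel with side information," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," arXiv:1001.2327.

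[14] T. S. Han and M. Sasaki, "Wiretap channels with causal state information: Strong secrecy," arXiv:1708.00422.

[15] T. S. Han and M. Sasaki, "Wiretap channels with causal and non-causal state information: Revisited," arXiv:2001.03482.

[16] C. Choudhuri, Y.-H. Kim and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[17] M. Le Treust, "Joint empirical coordination of source and channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[18] N. Merhav and S. Shamai, "Information rates subject to state masking," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
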